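\documentclass{llncs}

\usepackage{times, amssymb, amsmath}
\usepackage{hyperref}
\usepackage[boxed,linesnumbered]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newtheorem{obs}[theorem]{Observation}
\newtheorem{lem}[theorem]{Lemma}

\begin{document}
\pagestyle{plain}

\title{Helly's Theorem and One Polynomial in Property Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
By Helly's theorem, a finite set in $\R^d$ that fits in no translate of a convex body $A$ has a
subset of at most $d+1$ points that fits in none. Chakraborty, Pratap, Roy and Saraf turned this
fact into a property tester. For symmetric $A$, they showed that $O(d/\epsilon^{d+1})$ samples and
steps suffice to tell a set that fits in a translate of $A$ from a set that is $\epsilon$-far from
fitting. Their analysis rests on the optimal fractional Helly theorem of Kalai and Eckhoff. In this
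paper, we replace that theorem by a direct argument of three short paragraphs. It uses Helly's
theorem for $d+2$ sets, once, and one polynomial found by counting coefficients. We obtain the same
bounds, for all $d$ and $\epsilon$ and with absolute constants, and $A$ need not be symmetric.
\end{abstract}

\section{Introduction}

Suppose that we are given $n$ points in $\R^d$ and a convex body $A$, for instance a unit ball, and
we want to know whether $A$ can be translated so as to cover the points. A single point can change
the answer, so an exact algorithm must read the whole input. Property testing asks for less. Given
$0<\epsilon\leq 1$, we only have to tell apart the following two situations:
\begin{itemize}
\item some translate of $A$ covers all the points,
\item every translate of $A$ leaves at least $\epsilon n$ points uncovered.
\end{itemize}
Chakraborty, Pratap, Roy and Saraf~\cite{cprs} showed that the natural algorithm succeeds: keep
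drawing $d+1$ random points, and reject if some draw cannot be covered. The following is their main
theorem, which they state for centrally symmetric $A$. The cost model is given in
Subsection~\ref{subsection:testing}.

\begin{theorem}\label{thm:main}
For every convex body $A$ in $\R^d$ there is a randomized algorithm which, given $0<\epsilon\leq1$
and a set $S$ of $n$ points in $\R^d$, samples $O(d/\epsilon^{d+1})$ points of $S$, runs in time
$O(d/\epsilon^{d+1})$, and
\begin{itemize}
\item always accepts if some translate of $A$ contains $S$,
\item rejects with probability at least $2/3$ if no translate of $A$ contains more than
      $(1-\epsilon)n$ points of $S$.
\end{itemize}
The implied constants are absolute.
\end{theorem}

The whole difficulty is to show that, in the second case, a single draw cannot be covered with
probability at least $\epsilon^{d+1}$. In~\cite{cprs} this is read off from the optimal fractional
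Helly theorem, which is quoted. We prove it from scratch, as follows. If there were too few
uncoverable tuples, then a non-zero polynomial of low degree in the \emph{indices} of the points
would vanish on all of them. Among the tuples where it does not vanish, take the one that forces $A$
to move farthest. By Helly's theorem one entry of this tuple is redundant. The polynomial has too
few roots to stop us from exchanging that entry for one that forces $A$ to move farther still.

\subsection{Other related work}

The fractional Helly theorem is due to Katchalski and Liu~\cite{kl}. Its well known double counting
proof gives a tester only for $\epsilon>d/(d+1)$; see Solomon~\cite{solomon}. The optimal form was
proved by Kalai~\cite{kalai} and Eckhoff~\cite{eckhoff}, and again by Alon and Kalai~\cite{ak}.
Bulavka, Goodarzi and Tancer~\cite{bgt} proved the optimal colorful form by exterior algebra. Our
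Lemma~\ref{lem:count} is the case of their theorem in which all the color classes coincide, so we
claim no novelty for its statement.

The simplest earlier proof of these optimal bounds that we know, and the work closest to ours, is
that of Chakraborti, Cho, Kim and Kim~\cite{cckk}. It has four stages. They quote Wegner's
theorem~\cite{wegner} that the nerve of a family of convex sets is $d$-collapsible. They quote a
normal form for the sequence of collapses. They convert this sequence into a weak saturation
sequence of a hypergraph. Finally, they bound the weak saturation number by applying a rank lemma
from~\cite{bbmr} to products of linear forms in general position. Our proof needs no nerve, no
collapsibility theorem, no saturation process and no general position. It examines one extremal
tuple and makes one exchange. Their longer route does give more than Theorem~\ref{thm:main}
requires, as it covers all $d$-collapsible complexes.

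Each of our two ingredients has appeared before. The polynomial is the one with which Balister,
Bollob\'as, Lee and Narayanan~\cite{bbln} bound the size of percolating sets in line percolation,
and it is a dual form of the rank argument in~\cite{bbmr,cckk}. The extremal choice followed by an
exchange is the usual way to prove Lov\'asz's colorful Helly theorem (see~\cite{barany,ads}), and a
similar step underlies Wegner's theorem. Our contribution is to run the exchange on the support of
the polynomial, which makes everything between the two ingredients unnecessary.

There are also testers that examine one large sample. Alon, Dar, Parnas and Ron~\cite{adpr} analyze
such a tester for balls through VC-dimension. Epstein and Silwal~\cite{es} test LP-type problems of
dimension $O(d)$ with only $O(d/\epsilon)$ queries, a bound that has a short proof from the sampling
lemma of G\"artner and Welzl~\cite{gw}. This is better than the query bound of
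Theorem~\ref{thm:main}, but it does not by itself give the running time, since one must still decide
whether the whole sample can be covered. Trying all $(d+1)$-subsets of a sample of size
$c(d+1)/\epsilon$, where $c>1$, takes at least $(c/\epsilon)^{d+1}$ tests, which loses a factor
exponential in $d$. The alternative is to add an LP-type optimization algorithm, with its own
primitives and analysis. Lastly, sharp probability bounds related to Lemma~\ref{lem:count} are known
for random convex programs~\cite{cg,calafiore}, where they are proved by solving a moment problem and
then removing a non-degeneracy assumption.

\subsection{Organization of the paper}

Section~\ref{section:prelim} fixes the notation and the cost model and recalls the textbook facts
that we use. Section~\ref{section:robust} contains the counting lemma, the tester and the proof of
Theorem~\ref{thm:main}. Section~\ref{section:conclusion} closes with two questions.

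\section{Preliminaries}\label{section:prelim}

\subsection{Definitions}\label{subsection:def}

We write $[n]=\{1,\dots,n\}$, and $|x|$ for the Euclidean norm of $x\in\R^d$, where $d\geq1$.

\medskip
\noindent\textbf{Convex body:} A convex body $A$ is a compact convex set with non-empty interior.
Its \emph{translates} are the sets $x+A$ with $x\in\R^d$.

\medskip
\noindent\textbf{Witness:} A witness is a tuple of $d+1$ input points, not necessarily distinct,
that is contained in no translate of $A$.

\medskip
\noindent\textbf{Nearest point:} The nearest point of a non-empty closed convex set is its point of
least norm. It exists because the set is closed. It is unique because the midpoint of two distinct
points of equal norm has smaller norm.

\medskip
\noindent\textbf{Individual degree:} A real polynomial has individual degree less than $r$ if its
degree in each variable is less than $r$. If such a polynomial in $m$ variables is non-zero and
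$r\leq n$, then it is non-zero at some point of $[n]^m$. (View it as a polynomial in the last
variable. By induction, fix the other variables so that some coefficient is non-zero. Then avoid the
fewer than $r$ roots.)

\subsection{Property Testing}\label{subsection:testing}

A set $S$ of $n$ points is \emph{$(1,A)$-clusterable} if it lies in a translate of $A$. It is
\emph{$\epsilon$-far} from being so if every translate of $A$ misses at least $\epsilon n$ of its
points.

Our tester uses the same two operations as the one in~\cite{cprs}: drawing a random point of $S$,
and checking whether $d+1$ given points form a witness. Since $A$ is arbitrary, the check has to be
treated as a primitive. As is implicit in~\cite{cprs}, we charge $O(d)$ steps for drawing and
checking one tuple. If a check is charged $T$ steps instead, then both testers take time
$O((d+T)/\epsilon^{d+1})$.

\subsection{Helly's Theorem}

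We need only the first non-trivial case of Helly's theorem. For completeness we include Radon's
classical proof.

\begin{theorem}\label{thm:helly}
(Helly's Theorem for $d+2$ sets~\cite{helly}) If convex sets $D_1,\dots,D_{d+2}$ in $\R^d$ have no
common point, then some $d+1$ of them have no common point.
\end{theorem}

\begin{proof}
Otherwise, for each $i$ pick $p_i\in\bigcap_{j\neq i}D_j$. Any $d+2$ points of $\R^d$ are affinely
dependent, so $\sum\lambda_ip_i=0$ and $\sum\lambda_i=0$ for some reals $\lambda_i$, not all zero.
Scale them so that the positive ones sum to $1$. Then
$p=\sum_{\lambda_i>0}\lambda_ip_i=\sum_{\lambda_i<0}(-\lambda_i)p_i$ is written as a convex
combination in two ways. For each $j$, one of the two omits the index $j$, so $p\in D_j$. Thus $p$
is a common point, a contradiction. \qed
\end{proof}

\section{Robust Helly for one piercing by a single exchange}\label{section:robust}

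We first pass from covering points to intersecting convex sets, as in~\cite{cprs}. Using $-A$ in
place of $A$ removes the need for symmetry.

\begin{obs}\label{obs:dual}
The translate $x+A$ contains a point $s$ if and only if $x$ lies in the closed convex set $s-A$.
Indeed, both conditions say that $s-x\in A$.
\end{obs}

All the work is in the next lemma.

\begin{lem}\label{lem:count}
Let $C_1,\dots,C_n$ be closed convex sets in $\R^d$ and let $r\in[n]$. Suppose that for every
$x\in\R^d$ there are at least $r$ indices $j$ with $x\notin C_j$. Then the set
\[
C(t)=C_{t_0}\cap C_{t_1}\cap\dots\cap C_{t_d}
\]
is empty for at least $r^{d+1}$ tuples $t=(t_0,\dots,t_d)\in[n]^{d+1}$.
\end{lem}

\begin{proof}
Suppose that $C(t)$ is empty for fewer than $r^{d+1}$ tuples. A polynomial $P(z_0,\dots,z_d)$ of
individual degree less than $r$ has $r^{d+1}$ coefficients, and each condition $P(t)=0$ is a
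homogeneous linear equation in them. So there is a non-zero such $P$ with $P(t)=0$ whenever
$C(t)=\emptyset$. Since $r\leq n$, there are tuples $t\in[n]^{d+1}$ with $P(t)\neq0$, and for all of
them $C(t)\neq\emptyset$.

Among these tuples choose $t$ with $C(t)$ farthest from the origin. Let $x$ be the nearest point of
$C(t)$ and let $B=\{y:|y|<|x|\}$. The $d+2$ convex sets $B,C_{t_0},\dots,C_{t_d}$ have no common
point. By Helly's theorem this remains true after dropping one of them. The dropped set is not $B$,
because $C(t)\neq\emptyset$; say it is $C_{t_i}$. Then $K=\bigcap_{\ell\neq i}C_{t_\ell}$ contains
$x$ and misses $B$. Hence $x$ is the unique nearest point of $K$.

Now vary the $i$-th entry of $t$ and keep the others fixed. This turns $P$ into a polynomial in one
variable of degree less than $r$. It is non-zero at $t_i$, so it has fewer than $r$ roots. Hence one
of the at least $r$ indices $j$ with $x\notin C_j$ is not a root. Replacing $t_i$ by this $j$ gives
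a tuple $t'$ with $P(t')\neq0$. So $C(t')=K\cap C_j$ is non-empty, and its nearest point lies in
$K\setminus\{x\}$ and therefore has norm greater than $|x|$. This contradicts the choice of $t$.
\qed
\end{proof}

\begin{theorem}\label{thm:witness}
If $S$ is $\epsilon$-far from being $(1,A)$-clusterable, then $d+1$ points drawn from $S$ uniformly
and independently form a witness with probability at least $\epsilon^{d+1}$.
\end{theorem}

\begin{proof}
Write $S=\{s_1,\dots,s_n\}$, and put $C_j=s_j-A$ and $r=\lceil\epsilon n\rceil$. By
Observation~\ref{obs:dual}, every $x\in\R^d$ lies outside at least $r$ of the $C_j$, and
$(s_{t_0},\dots,s_{t_d})$ is a witness exactly when $C(t)=\emptyset$. By Lemma~\ref{lem:count}, this
holds for at least $(\epsilon n)^{d+1}$ of the $n^{d+1}$ equally likely tuples $t$. \qed
\end{proof}

Algorithm~\ref{algorithm:tester} is the tester of~\cite{cprs}, with the points drawn independently.

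\medskip
\begin{algorithm}[H]
\SetAlgoLined
\KwData{Sample access to a finite set $S\subset\R^d$, and parameters $0<\epsilon\leq1$,
$0<\delta<1$.}
\KwResult{Accept, or reject together with a witness.}
\For{$\lceil\epsilon^{-(d+1)}\ln(1/\delta)\rceil$ rounds}{
  draw a tuple $W$ of $d+1$ points from $S$, uniformly and independently\;
  \If{$W$ is a witness}{reject, output $W$ and stop\;}
}
accept\;
\caption{Testing $(1,A)$-clusterability for a convex body $A$}\label{algorithm:tester}
\end{algorithm}
\medskip

\noindent\textit{Proof of Theorem~\ref{thm:main}.}
If $S$ lies in a translate of $A$, then there is no witness and Algorithm~\ref{algorithm:tester}
accepts. If no translate contains more than $(1-\epsilon)n$ points of $S$, then by
Theorem~\ref{thm:witness} the algorithm accepts with probability at most
\[
\bigl(1-\epsilon^{d+1}\bigr)^{\epsilon^{-(d+1)}\ln(1/\delta)}\leq\delta .
\]
Take $\delta=1/3$. There are then at most $3/\epsilon^{d+1}$ rounds, each with $d+1$ samples and one
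check. So the number of samples and the running time are both $O(d/\epsilon^{d+1})$. \qed

\begin{remark}
In~\cite{cprs} each round draws a random $(d+1)$-element subset of $S$, where $n\geq d+1$.
Theorem~\ref{thm:witness} covers this version too. Draw $d+1$ points independently and, if there are
repetitions, add uniformly random new points until there are $d+1$ distinct ones. By symmetry the
resulting subset is uniform, and adding points to a witness cannot make it coverable. Thus at least
an $\epsilon^{d+1}$ fraction of the $(d+1)$-element subsets lie in no translate of $A$, which is
exactly the bound used in~\cite{cprs}.
\end{remark}

\section{Conclusion and Open Problems}\label{section:conclusion}

We proved the main theorem of~\cite{cprs}, with the same witness probability, sample size and
running time, from one application of Helly's theorem and one count of coefficients. That count is
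the only non-constructive step of Lemma~\ref{lem:count}. Can it be replaced by an equally short
combinatorial argument, such as an explicit injection of $[r]^{d+1}$ into the tuples with empty
intersection? The question of a purely combinatorial proof is also raised in~\cite{cckk}.

We have not addressed the results of~\cite{cprs} on $k>1$ clusters. There our exchange step fails,
because the placements of $k$ translates that cover a given point form a non-convex subset of
$\R^{kd}$. Is there a substitute for this step when $k>1$?

\end{document}
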